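\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title[A cell balance for numerical boundary control]
{A Cell Balance for the Numerical Boundary Control of
Multi-Dimensional Linear Advection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35L50, 65M08; Secondary: 93D05.}
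\keywords{Boundary feedback control, discrete Lyapunov function,
three-point scheme, dimensional splitting, numerical energy flux.}

\begin{document}

\begin{abstract}
A short proof is given of the discrete Lyapunov estimate of Herty, Hinzmann,
M\"uller and Thein. The estimate concerns dimensionally split three-point
schemes for scalar advection on a box, with constant nonzero velocity
components and a feedback that is dissipative in each sweep. The weighted
energy is shown to satisfy an exact balance law in every cell, with an explicit
two-point flux. Summing this identity gives the estimate with the original rate
and the original solution-dependent residual. No restriction on the time step
is needed, and the difference between the two sides is obtained exactly.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Exponentially weighted $L^2$-norms are a standard means of proving that a
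boundary feedback stabilizes a hyperbolic system, see \cite{CAB} and the
monograph \cite{BC}. Transport along a decreasing weight produces damping, and
the feedback is chosen so that no more weighted energy enters the domain than
leaves it. In several space dimensions this approach has been developed for
linear systems in \cite{HT1,HT2}, and recently for quasilinear systems in
\cite{Yang}.

Discrete versions in one space dimension are due to Banda and Herty \cite{BH}
for conservation laws and to G\"ottlich and Schillen \cite{GS} for balance
laws. Conservative schemes including the Lax--Friedrichs scheme are treated in
\cite{Herty}, and the artificial viscosity of the upwind scheme is studied in
\cite{BW}.

In several dimensions, Herty, Hinzmann, M\"uller and Thein \cite{HHMT} consider
scalar advection with constant nonzero velocity components on a box,
discretized by three-point schemes and dimensional splitting. For dissipative
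feedback their main result \cite[Theorem~2.7]{HHMT} bounds the discrete
Lyapunov function by the exponential of the continuous theory plus an
accumulated residual, which consists of six explicit terms. Yang and Yong
\cite{YY} have since proved numerical stabilization for discrete-velocity
kinetic models. Their argument applies Jensen's inequality to the upwind
scheme. It therefore uses nonnegative coefficients, which the Lax--Wendroff
scheme in general lacks, and it does not produce the residual of \cite{HHMT}.

The only proof of \cite[Theorem~2.7]{HHMT} known to us is the original one. It
starts from a one-dimensional theorem, proved in four parts. A discrete product
rule gives rise to an auxiliary residual, which is expanded into three sums,
and the damping and boundary terms are extracted by three separate index
shifts. The weight is then factorized, and two nested recursions lead to the
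multi-dimensional statement.

Our aim is to replace this derivation by one identity in a single cell,
Lemma~\ref{lem:cell}. We exhibit a two-point flux for which the weighted energy
satisfies a balance law with exactly the continuous damping rate. Three terms
of the residual are the source of this law. The other three come from the flux
through the boundary. The theorem then follows from one telescoping sum and one
recursion, with no product rule, auxiliary residual or one-dimensional decay
theorem. Section~\ref{sec:proof} contains the entire argument.

Writing a local change of energy as a flux difference plus a remainder is a
classical device. It underlies Tadmor's numerical entropy fluxes
\cite{Tadmor}, and Coulombel and Lagouti\`ere \cite[Lemma~3.3]{CL} give such an
identity for the unweighted energy of linear schemes. The setting, the
condition on the control and the residual are taken from \cite{HHMT}. As there,
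we begin by squaring the update and end with a discrete Gronwall argument. Our
contribution is the weighted flux \eqref{eq:flux}, which disposes of the steps
in between.

\section{Description of the Problem}
\label{sec:problem}

We work in the setting of \cite[Section~2.2]{HHMT}.

\begin{problem}[Scalar IBVP]
Let $\Omega\subset\R^d$ be a bounded box with edges parallel to the axes, and
let $a_1,\dots,a_d$ be nonzero constants. The unknown $w$ is to satisfy
\begin{equation}
\label{eq:ibvp}
 \partial_t w+\sum_{k=1}^d a_k\,\partial_{x_k}w=0\quad\text{in }[0,T)\times\Omega,
 \qquad w=u\quad\text{on }[0,T)\times\Gamma^-,
\end{equation}
with prescribed initial values. Here $\Gamma^-$ is the inflow boundary and $u$
is the control.
\end{problem}

Given a rate $C_L>0$, the weight is
\begin{equation}
\label{eq:weight}
 \cE(\bx)=\exp\Big(\sum_{k=1}^d\mu_k(x_k)\Big),\qquad
 a_k\mu_k'=-c,\qquad c:=\frac{C_L}{d}.
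\end{equation}
Each $\mu_k$ is affine, so $\cE$ is also defined outside $\Omega$.

\subsection{The discretized problem}

Divide $\Omega$ into equal cells with side lengths $\dx_k$, volume $|V|$ and
centers $\bx_\bj$, where $\bj\in\cJ=\prod_{k}\{1,\dots,M_k\}$. Let $\dt=T/N$.
A time step consists of $d$ sweeps,
\[
 w^n=w^{n,0}\longmapsto w^{n,1}\longmapsto\dots\longmapsto w^{n,d}=w^{n+1},
\]
and the discrete Lyapunov function is
\[
 \cL^{n,k}:=\sum_{\bj\in\cJ}\big(w_\bj^{n,k}\big)^2\,\cE(\bx_\bj)\,|V|,
 \qquad \cL^n:=\cL^{n,0}.
\]

The $k$th sweep acts separately on each \emph{$k$-line}, that is, on each row
of cells parallel to the $k$th axis. On such a line we abbreviate
\[
 a=|a_k|,\qquad h=\dx_k,\qquad \lambda=\dt/h,\qquad M=M_k,\qquad q=q_k,
\]
where $q_k\in\R$ is the numerical viscosity coefficient. We add a ghost cell at
each end and number the cells $0,\dots,M+1$ \emph{in the direction of the
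flow}. Let $w_i$, $v_i$ and $\cE_i$ be the values of $w^{n,k-1}$, $w^{n,k}$ and
$\cE$ at the center of cell $i$, and put
\[
 D_i=w_{i+1}-w_{i-1},\qquad S_i=w_{i+1}-2w_i+w_{i-1},\qquad z_i=\cE_iw_i^2 .
\]
The scheme and its boundary values are
\begin{gather}
\label{eq:scheme}
 v_i=w_i+\delta_i,\qquad \delta_i=-\frac{\lambda a}{2}D_i+\frac q2S_i,
 \qquad i=1,\dots,M,\\
\label{eq:bc}
 w_0=u,\qquad w_{M+1}=w_M .
\end{gather}
The control $u$ may depend on $n$, $k$ and the line. We call it
\emph{dissipative} on the line if
\begin{equation}
\label{eq:control}
 B:=\frac a2\Big(w_{M+1}^2(\cE_M+\cE_{M+1})-u^2(\cE_0+\cE_1)\Big)\ \ge\ 0 .
\end{equation}

\subsection{The residual and the decay estimate}

The definition of the residual in \cite{HHMT} involves intermediate points from
Taylor's formula. Along a line, in the direction of the flow, we have
$\cE'=-(c/a)\cE$. Expanding about the centers of the cells $i\pm1$ thus gives
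\begin{equation}
\label{eq:xi}
 \cE_i=p_\pm\,\cE_{i\pm1}\pm\frac{\theta^3}{6}\,\cE(\xi_i^\pm),\qquad
 \theta:=\frac{ch}{a},\qquad p_\pm:=1\pm\theta+\frac{\theta^2}{2},
\end{equation}
with $\xi_i^\pm$ between the centers of the cells $i$ and $i\pm1$. These points
are unique because $\cE$ is strictly monotone on the line. The residual of the
line is
\begin{equation}
\label{eq:R}
 R:=\big(R_1+R_2+h^3R_{\cE,2}\big)+\big(R_u+hR_0+h^2R_{\cE,1}\big),
\end{equation}
where, with the names used in \cite{HHMT},
\begin{align*}
 R_1&=\frac1\lambda\sum_{i=1}^M\cE_i\big(qw_iS_i+\delta_i^2\big),
 &R_u&=\frac a2\big(w_1^2-u^2\big)\cE_1,\\
 R_2&=\frac a2\sum_{i=1}^M\cE_iD_iS_i,
 &R_0&=-\frac c2\big(z_0-z_1-z_M+z_{M+1}\big),\\
 R_{\cE,2}&=-\frac{c^3}{12a^2}\sum_{i=1}^M\sum_{\pm}w_{i\pm1}^2\,\cE(\xi_i^\pm),
 &R_{\cE,1}&=\frac{c^2}{4a}\big(z_0+z_1-z_M-z_{M+1}\big).
\end{align*}
For the sweep that starts from $w^{n,k-1}$ we set
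\begin{equation}
\label{eq:total}
 \cR^{n,k-1}:=\frac{|V|}{\dx_k}\sum_{k\text{-lines}}R,\qquad
 \cB^{n,k-1}:=\frac{|V|}{\dx_k}\sum_{k\text{-lines}}B .
\end{equation}

\begin{theorem}[Estimate of the discrete Lyapunov function]
\label{thm:main}
Let $C_L>0$, $\dt>0$ and $q_1,\dots,q_d\in\R$, and let the weight be given by
\eqref{eq:weight}. Let $w^{n,k}$ be computed by
\eqref{eq:scheme}--\eqref{eq:bc} from arbitrary real initial values. Assume
that in each sweep the control satisfies \eqref{eq:control} on every line or,
more generally, that $\cB^{n,k-1}\ge0$ for $0\le n<N$ and $1\le k\le d$. Then
for $n=0,\dots,N$,
\begin{equation}
\label{eq:main}
 \cL^n\le e^{-C_Ln\dt}\cL^0
 +\dt\sum_{l=1}^n\sum_{k=1}^d e^{-C_L(k-1+(l-1)d)\dt/d}\,\cR^{n-l,d-k}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~2.7]{HHMT} and, for $d=1$,
\cite[Theorem~3.1]{HHMT}. The following comments match the statements.

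\head{Agreement of the residuals.}
The quantity $\cR^{n,k-1}$ is the one defined in \cite[Eq.~(64)]{HHMT}. As in
the recursion there, it is labeled by the stage from which the sweep starts and
is formed with the rate $C_L/d$. Our notation differs in two respects. First,
the factor $\prod_{j\ne k}e^{\mu_j(x_j)}$, which is constant on a $k$-line, is
kept inside $\cE$. This changes nothing, since $R$ is linear in the weight.
Second, \cite{HHMT} numbers the cells from left to right and uses the signed
velocity. The reflection $i\mapsto M+1-i$, $a\mapsto-a$ preserves $S_i$, $aD_i$
and $R_0$, exchanges $\xi_i^+$ and $\xi_i^-$, and changes the sign of both
factors of $R_{\cE,1}$. It also turns $R_u$ and \eqref{eq:control} into the
versions given in \cite{HHMT} for $a_k<0$.

\head{Assumption on the control.}
Condition \eqref{eq:control} is \cite[Eq.~(26)]{HHMT}. The outflow ghost value
is written there with the time index $n$ alone. It has to be read as the value
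$w^{n,k-1}$, which is the only one that the scheme assigns to this ghost cell
during the time step. Section~\ref{sec:lag} shows that \eqref{eq:main} can fail
if the outflow is instead observed before the first sweep.

\head{Assumptions that are not needed.}
In \cite{HHMT} the discrete solution is assumed to be bounded, and the time
step is restricted by the CFL condition and by $C_L\dt<1$. None of this is used
below. In particular, \eqref{eq:main} holds for unstable schemes too. Since the
residual depends on the solution, it must be bounded separately before
stability can be concluded, here as in \cite{HHMT}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We derive the balance law in one cell and then sum it over space and time.

\subsection{Analysis in one cell}

On a fixed line define the energy flux
\begin{equation}
\label{eq:flux}
 F_{i+1/2}:=\frac a2\big(p_-z_i+p_+z_{i+1}\big),\qquad i=0,\dots,M,
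\end{equation}
and let $r_i$ be the contribution of the index $i$ to
$R_1+R_2+h^3R_{\cE,2}$.

\begin{lemma}[Cell balance]
\label{lem:cell}
The scheme \eqref{eq:scheme} satisfies, for $i=1,\dots,M$,
\begin{equation}
\label{eq:cell}
 \frac{\cE_iv_i^2-z_i}{\lambda}+ch\,z_i=F_{i-1/2}-F_{i+1/2}+r_i .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:scheme}, $v_i^2-w_i^2=qw_iS_i+\delta_i^2-\lambda a\,w_iD_i$. We
insert $2w_i=w_{i+1}+w_{i-1}-S_i$ in the last term and obtain
\begin{align*}
 \frac{\cE_iv_i^2-z_i}{\lambda}
 &=\frac{\cE_i}{\lambda}\big(qw_iS_i+\delta_i^2\big)+\frac a2\,\cE_iD_iS_i
   +\frac a2\big(\cE_iw_{i-1}^2-\cE_iw_{i+1}^2\big)\\
 &=r_i+\frac a2\big(p_-z_{i-1}-p_+z_{i+1}\big).
\end{align*}
The second equality uses \eqref{eq:xi} multiplied by $w_{i\pm1}^2$, and
$a\theta^3=c^3h^3/a^2$. Now add $ch\,z_i=\frac a2(p_+-p_-)z_i$ to both sides.
\end{proof}

\subsection{Multi-dimensional analysis}

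\begin{proof}[Proof of Theorem \ref{thm:main}]
When \eqref{eq:cell} is summed along a line, only the two boundary fluxes
remain. Sorting them by powers of $\theta=ch/a$ gives
\[
 F_{1/2}-F_{M+1/2}=\frac a2\big(z_0+z_1-z_M-z_{M+1}\big)+hR_0+h^2R_{\cE,1},
\]
and the first term on the right equals $R_u-B$ by \eqref{eq:bc}. Hence the
right-hand sides of \eqref{eq:cell} add up to $R-B$. We multiply by
$\lambda|V|$ and sum over all $k$-lines:
\begin{equation}
\label{eq:sweep}
 \cL^{n,k}=(1-c\dt)\,\cL^{n,k-1}+\dt\,\big(\cR^{n,k-1}-\cB^{n,k-1}\big).
\end{equation}

Number the stages consecutively, replacing the superscript $(n,k)$ by the
subscript $m=nd+k$, and put $\rho=e^{-c\dt}$. Since $1-c\dt\le\rho$,
$\cL_m\ge0$ and $\cB_m\ge0$, identity \eqref{eq:sweep} implies
$\cL_{m+1}\le\rho\,\cL_m+\dt\,\cR_m$. As $\rho>0$, induction yields
\[
 \cL_{nd}\le\rho^{nd}\cL_0+\dt\sum_{s=1}^{nd}\rho^{s-1}\,\cR_{nd-s}.
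\]
With $s=(l-1)d+k$ this is \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:gap}
Let $\eta:=\rho-1+c\dt>0$. Iterating the identity \eqref{eq:sweep} itself shows
that, for any control, the right-hand side of \eqref{eq:main} minus the
left-hand side equals
\begin{equation}
\label{eq:gap}
 \sum_{s=1}^{nd}\rho^{s-1}\big(\eta\,\cL_{nd-s}+\dt\,\cB_{nd-s}\big).
\end{equation}
\end{remark}

\begin{remark}
We use $1-c\dt\le\rho$ before iterating, when this factor multiplies only the
nonnegative number $\cL_m$. In \cite{HHMT} the inequality is invoked after
iterating. A termwise comparison at that point would need nonnegative
residuals, and the next example shows that they can be negative. The present
order avoids this difficulty, and it is also the reason why $C_L\dt<1$ is not
required.
\end{remark}

\section{Examples}
\label{sec:examples}

The two examples below can be computed by hand. They are not part of the proof.

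\subsection{The residual in a one-dimensional case}

Take $d=1$, $M=2$, $a=h=1$, $\dt=1/2$ and the Lax--Friedrichs scheme $q=1$. Let
$C_L=\theta=\ln2$ and
\[
 (\cE_0,\dots,\cE_3)=(8,4,2,1),\qquad (w_0,\dots,w_3)=(1,3,2,2).
\]
Then $B=0$ and $(v_1,v_2)=(5/4,\,11/4)$, so that $\cL^0=44$ and $\cL^1=171/8$.
The values $\cE(\xi_i^\pm)$ can be read off from \eqref{eq:xi}, and the six
terms of the residual are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c||c|c|c}
 R_1&R_2&R_{\cE,2}&R_u&R_0&R_{\cE,1}\\ \hline
 -149/4&-7&-17+28\theta-8\theta^2&16&16\theta&8\theta^2
\end{array}
\]
Their sum is $R=44\theta-181/4\approx-14.75$, and indeed
$(1-\theta/2)\cdot44+R/2=171/8$, as \eqref{eq:sweep} requires.

\subsection{The time of observation in two dimensions}
\label{sec:lag}

Let $\Omega=[0,1]^2$, $a_1=a_2=1$, $q_1=q_2=1$, $M_1=M_2=M\ge2$, $\dt=1/M$ and
$C_L=1$. Both time step restrictions of \cite{HHMT} hold. Each sweep is the
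shift $v_i=w_{i-1}$, and we have $\theta=1/(2M)$ and $\rho=e^{-\theta}$.

Let $w^0$ be one in the cell $(1,M)$ and zero elsewhere. Choose $u=\rho^{M/2}$
on the line $j_1=1$ in the second sweep, and let all other controls vanish.
These controls would satisfy \eqref{eq:control} with equality on every line if
$w_{M+1}$ were extrapolated from $w^0$ in both sweeps.

The first sweep, however, moves the nonzero value to the cell $(2,M)$.
Therefore
\[
 \cB^{0,0}=0,\qquad \cL^{0,1}=\rho\,\cL^0,\qquad
 \dt\,\cB^{0,1}=\tfrac12(1+\rho)(\rho-1)\,\cL^0=-\rho\,\cL^0\sinh\theta .
\]
For $n=1$ the difference \eqref{eq:gap} equals
$\rho\,\cL^0(2\eta-\sinh\theta)$. This is negative, because
$2\eta\le\theta^2<\sinh\theta$. Thus \eqref{eq:main} fails, and the outflow
value of the current sweep in \eqref{eq:control} cannot be replaced by the one
at the beginning of the time step.

\section{Outlook}

For split three-point schemes applied to \eqref{eq:ibvp}, the estimate of
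\cite{HHMT} follows by summing the cell balance \eqref{eq:cell}. The only
losses are the boundary dissipation and the replacement of $1-c\dt$ by
$e^{-c\dt}$, and \eqref{eq:gap} records both.

Lemma~\ref{lem:cell} does not involve the boundary values, so another boundary
closure would only change the evaluation of $F_{1/2}-F_{M+1/2}$. Variable
velocities, coupled systems and the higher-order discontinuous Galerkin schemes
used in the computations of \cite{HHMT} are not covered here. It would be
interesting to find weighted energy fluxes for these cases.

\end{document}
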